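# Pooling Bias in the Learning Rate of Day-to-Day Traffic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Day-to-day route choice models are often fitted with one learning rate and one cost sensitivity for all commuters, and the fitted rate is read as a population average. This paper asks what that rate estimates when commuters differ. For two routes with stationary Gaussian costs and unequal means, we prove that it is always below the rate of the fastest learner. Commuters who share a learning rate but differ in sensitivity therefore appear slower than every one of them is. For serially independent costs we find the exact range of the bias, and a sharp threshold beyond which the posterior can collapse to the smallest rate the prior allows. The downward bias persists for small non-Gaussian fluctuations and under moderate congestion feedback. With three routes, the pooled rate can be arbitrarily close to any value. Finally, adding route constants makes the fitted rate a weighted average of the individual rates, for any number of routes whose Gaussian or weakly fluctuating costs share an autocorrelation function. This correction needs only anonymized counts.

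## 1. Introduction

Day-to-day traffic models describe how travelers turn past costs into present choices. In a standard specification, travelers smooth past costs exponentially and choose routes by a logit rule (Horowitz, 1984; Cantarella and Cascetta, 1995). The smoothing weight, or learning rate, determines how quickly traffic responds to a toll or a disruption.

Wu et al. (2026) recently developed Bayesian inference for this specification. They prove identifiability and consistency for the *pooled* model, in which all commuters have the same parameters, and show that anonymized route counts suffice to fit it. When commuters differ, they interpret the pooled learning rate as an average over commuters (their Sections 3.1 and 5.2.2), and a simulation supports this reading. They use pooled rates to compare human and artificial participants, and they obtain the low value 0.024 for commuters in Ann Arbor. Their consistency theorem does not cover heterogeneous populations. This raises a basic question: **is the pooled learning rate an average at all?**

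Pooling is known to cause bias in related settings. Pesaran and Smith (1995) treat linear panels with lagged outcomes. Wilcox (2006) shows that pooled estimation of learning in games unduly favors reinforcement learning. In both cases, an individual's own past outcomes enter the fitted model and carry information about that individual's parameters. This channel is absent here, since all commuters learn from the same costs. Golman (2012) proves that a pooled logit sensitivity is biased downward in a static model, which has no learning rate. To our knowledge, no earlier result gives the sign or range of the bias in the learning rate of the smoothing–logit model.

The mechanism we find is simple. Suppose one route is cheaper on average. Insensitive commuters hardly react to cost changes. Very sensitive commuters hardly react either, because they almost always take the cheaper route. To match the mean split, the pooled model replaces both by a commuter of intermediate sensitivity, who reacts more than either. It then lowers the learning rate to damp this excess reaction.

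Our contributions are as follows.

- *Direction of the bias.* With two routes and Gaussian costs of unequal means, the pooled rate is below the largest individual rate for every heterogeneous population and every autocorrelation (Theorem 1).
- *Size of the bias.* For independent days, we determine the exact range of the pooled rate and the threshold for collapse (Theorem 2).
- *Scope.* We extend the sign result to small fluctuations with a general distribution and to congestion feedback. It can fail with three routes or with large non-Gaussian fluctuations (Theorem 3, Propositions 2 and 3).
- *Correction.* Route constants restore the interpretation as an average (Theorem 4).

Section 2 presents the model and the main results. Section 3 gives the extensions, Section 4 evaluates the formulas, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model and Estimation

### 2.1 Individual Day-to-Day Choice Model

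Consider one origin–destination (OD) pair with routes $i\in[M]$ and commuters $n\in[N]$. Only cost differences matter, so we normalize the daily cost vector by $c_t(1)=0$.

Commuter $n$ has learning rate $\eta_n\in(0,1)$, sensitivity $\theta_n>0$ and non-travel probability $\rho_n\in(0,1)$. We often express a learning rate on the increasing scale

$$\kappa=\frac{\eta}{2-\eta}\in(0,1).$$

Subscripts and superscripts carry over between $\eta$ and $\kappa$. The extreme individual rates are $\eta_{\min}$ and $\eta_{\max}$.

The update $V_{t+1}=(1-\eta)V_t+\eta c_t$ gives a long-term resident the perceived costs

$$V_t(\kappa)=\sum_{l\ge0}\eta(1-\eta)^l c_{t-1-l}.$$

For $u\in\mathbb R^M$, define

$$\Psi(u)=\log\sum_i e^{-u_i},\qquad s(u)=-\nabla\Psi(u),\qquad J(u)=\nabla^2\Psi(u).$$

Thus $s(u)$ is the vector of logit probabilities, and $J(u)$ is positive definite on vectors whose first coordinate is zero. Given all earlier costs and choices, commuters choose independently, with

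$$P(X_t^n=0)=\rho_n,\qquad P(X_t^n=i)=(1-\rho_n)\,s_i(\theta_nV_t(\kappa_n)).$$

**Assumption 1 (Stationarity).** The process $(c_t,X_t)_{t\in\mathbb Z}$ is stationary and ergodic, $\mathbb E|c_t|^2<\infty$, and $c_t$ is not almost surely constant.

This assumption holds throughout, and we omit $t$ inside expectations. It allows costs to depend on choices.

### 2.2 Pooled Estimation

The analyst fits one triple $(\eta,\theta,\rho)$ to $T$ days of data. We also consider an *augmented* model with route probabilities $s(\alpha+\theta V_t)$, where $\alpha$ is a vector of route constants and $\alpha(1)=0$.

The parameter $\kappa$ ranges over a compact interval $I\subset(0,1)$ containing every $\kappa_n$ in its interior, and $\theta$ ranges over $[0,\infty)$. Priors are proper, independent, and have full support. The analyst's initial perceived costs are either fixed or estimated within a bounded set.

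The share of trips made by commuter $n$, and the true route distribution of a trip, are

$$\pi_n=\frac{1-\rho_n}{\sum_{n'}(1-\rho_{n'})},\qquad \bar p=\sum_n\pi_n s(\theta_nV(\kappa_n)).$$

The expected log-likelihood per trip is

$$Q(\kappa,\theta,\alpha)=-\mathbb E\big[\bar p\cdot(\alpha+\theta V(\kappa))\big]-\mathbb E\Psi(\alpha+\theta V(\kappa)).\tag{1}$$

**Definition 1 (Pooled and augmented rates).** A *pooled rate* $\kappa^*$ is a maximizer over $I$ of $q(\kappa)=\max_\theta Q(\kappa,\theta,0)$. An *augmented rate* $\kappa^\dagger$ is a maximizer over $I$ of $q^\dagger(\kappa)=\max_{\theta,\alpha}Q(\kappa,\theta,\alpha)$.

These are the values that Bayesian estimation recovers. The next proposition adapts the classical argument of Berk (1966).

**Proposition 1.** *The maxima in Definition 1 exist. Almost surely, the pooled posterior probability of any neighborhood of the set of pooled rates tends to one as $T\to\infty$. The same holds for the augmented model and augmented rates. Both statements hold for individual trajectories and for anonymized counts.*

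### 2.3 Theoretical Results

#### 2.3.1 Direction of the bias

**Assumption 2 (Gaussian costs).** The cost process is Gaussian with mean $m$ and $\operatorname{Cov}(c_t,c_{t+l})=\gamma(l)\Sigma$, where $\gamma(0)=1$, $|\gamma(1)|<1$ and $\Sigma\ne0$.

With two routes we write $c_t=(0,d_t)$, and use $m$ and $\sigma^2$ for the mean and variance of $d_t$. The product form of the covariance is then automatic.

**Theorem 1.** *Let $M=2$, let Assumption 2 hold, and let $m\ne0$. If the pairs $(\eta_n,\theta_n)$ are not all equal, then $q'(\kappa)<0$ for every $\kappa\in[\kappa_{\max},1)$. Hence every pooled rate satisfies*

$$\eta^*<\eta_{\max}.$$

*In particular, if commuters share a learning rate $\eta_0$ and differ in sensitivity, then $\eta^*<\eta_0$.*

The theorem places no restriction on the size of the heterogeneity or of the cost fluctuations.

It also shows that comparisons between groups can be reversed. Let one group have a common rate $\eta_0$ and unequal sensitivities. Let a second group be homogeneous, with a rate slightly below $\eta_0$. Every member of the first group learns faster, yet the posterior probability of the opposite ordering tends to one.

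#### 2.3.2 Size of the bias

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set

$$G(z)=\frac{\Phi(z)-1/2}{z\varphi(z)}=\int_0^1e^{z^2(1-y^2)/2}\,dy,\qquad z>0.$$

This function increases strictly from $1$ to $\infty$. Let $z_c\approx1.94$ solve $G(z_c)=4$. For $z<z_c$, let $x(z)$ be the unique root in $(0,1)$ of

$$4+\frac{2x(1-x)}{z^2}=G(z)(1+x)^2.\tag{2}$$

For $z\ge z_c$, set $x(z)=0$.

**Theorem 2.** *Let $M=2$ and let the $d_t$ be independent $\mathcal N(m,\sigma^2)$ variables with $m\neq0$. Fix $\kappa_-\le\kappa_+$ in the interior of $I$, and put $z=|m|/(\sigma\sqrt{\kappa_-})$. Consider all finite populations with $\kappa_n\in[\kappa_-,\kappa_+]$.*

1. *Every pooled rate satisfies $x(z)\kappa_-<\kappa^*\le\kappa_+$.*
2. *The pooled rates of these populations are dense in $[x(z)\kappa_-,\kappa_+]\cap I$.*
3. *If $z>z_c$, there is a population with common rate $\kappa_-$ for which $q'<0$ on all of $(0,1)$. Its posterior concentrates at the lower endpoint of $I$, however small that endpoint is.*

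Here $z$ is the mean cost advantage divided by the standard deviation of the slowest learner's perceived advantage. Once this ratio exceeds $z_c$, a population in which everyone learns can appear not to learn.

## 3. Model Extensions

### 3.1 General Cost Distributions

Normality can be dropped when fluctuations are small. This case includes bounded costs, as assumed by Wu et al. (2026).

**Assumption 3 (Weak fluctuations).** The individual parameters are fixed, and the costs form a sequence of processes $c_t^j=m_j+\varepsilon_j\xi_t^j$ such that:

1. $m_j\to m\ne0$ and $\varepsilon_j\to0$;
2. $\mathbb E\xi_t^j=0$ and $\sup_j\mathbb E|\xi_t^j|^3<\infty$;
3. $\operatorname{Cov}(\xi_t^j,\xi_{t+l}^j)\to\gamma(l)\Sigma$ for every $l$, where $\gamma(0)=1$, $|\gamma(1)|<1$ and $\Sigma\ne0$.

The population may also be replicated along the sequence, since replication does not change the formula for $\bar p$.

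Take a scalar sequence with autocovariance $\gamma$. Let $K(a,b)$ be the covariance of its smoothed versions at rates $\kappa=a$ and $\kappa=b$, and let $k(a)=K(a,a)$. For uncorrelated days, summing a geometric series gives

$$K(a,b)=\frac{2ab}{a+b},\qquad k(a)=a.\tag{3}$$

The function $\theta\mapsto m\cdot s(\theta m)$ is strictly decreasing. Hence a unique $\bar\theta>0$ satisfies $m\cdot s(\bar\theta m)=\sum_n\pi_n\,m\cdot s(\theta_nm)$. With $\iota(u)=\operatorname{tr}(J(u)\Sigma)>0$, define

$$r_n=\frac{\pi_n\theta_n\iota(\theta_nm)}{\bar\theta\,\iota(\bar\theta m)},\qquad r=\sum_nr_n,\qquad B(\kappa)=\sum_nr_nK(\kappa,\kappa_n).$$

The ratio $r$ compares the responsiveness of the population with that of its pooled representative.

**Theorem 3.** *Under Assumption 3, every limit point of the pooled rates maximizes $2B-k$ over $I$. Every maximizer of $B/\sqrt k$ lies in $[\kappa_{\min},\kappa_{\max}]$. Moreover:*

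1. *If $M=2$ and the $\theta_n$ are not all equal, then $r<1$, and every limit point of the pooled rates is strictly below every maximizer of $B/\sqrt k$.*
2. *For any $M$, if $\gamma(l)=0$ for $l\ne0$ and all commuters have rate $\kappa_0$, the pooled rates converge to the point of $I$ nearest to*

$$(2\sqrt r-1)\,\kappa_0.\tag{4}$$

In the setting of part 2, collapse occurs for every choice of $I$ exactly when $r\le1/4$.

### 3.2 Congestion Feedback

We next let the commuters generate the costs. Take two routes and $j$ copies of each commuter. Let $f_t(i)$ be the fraction of the $jN$ commuters who use route $i$, and let

$$d_t=b_0+b_2f_t(2)-b_1f_t(1),\qquad b_1,b_2>0.$$

Write $\Lambda(y)=1/(1+e^{-y})$. Given perceived cost differences $v_1,\dots,v_N$, the mean of $d_t$ is

$$F(v_1,\dots,v_N)=b_0+\frac1N\sum_n(1-\rho_n)\big[b_2-(b_1+b_2)\Lambda(\theta_nv_n)\big].$$

The equilibrium cost difference is the unique solution of $m=F(m,\dots,m)$. Perceived costs and choices form a Feller chain on a compact set, so a stationary ergodic regime exists. We fix any such regime for each $j$.

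**Proposition 2.** *Suppose that $m\ne0$, that the $\theta_n$ are not all equal, and that*

$$\bar b:=\frac{b_1+b_2}{4N}\sum_n(1-\rho_n)\theta_n<1.$$

*Then $\limsup_{j\to\infty}\eta_j^*<\eta_{\max}$.*

Thus the bias does not vanish in a large congested system, even though the cost fluctuations do.

### 3.3 Limits of the Sign Result

Neither the restriction to two routes nor the distributional assumption can simply be removed from Theorem 1.

**Proposition 3.** *Fix a common rate $\kappa_0$ in the interior of $I$.*

1. *For any $\kappa^\circ\in I$ and $\delta>0$, there are two commuters with rate $\kappa_0$, and i.i.d. Gaussian costs on three routes, for which every pooled rate is within $\delta$ of $\kappa^\circ$.*
2. *Let $M=2$ and $d_t=m+\sigma(-1)^tU$, where $U$ is a fair random sign and $0<m<\kappa_0\sigma$. If all commuters have rate $\kappa_0$ and their sensitivities are not all equal, every pooled rate exceeds $\kappa_0$.*

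### 3.4 Adding Route Constants

The pooled model uses $\theta$ to explain both the mean split and the response to fluctuations. Route constants separate these tasks.

**Theorem 4.** *Consider any number of routes and any population.*

1. *Under Assumption 2, every augmented rate satisfies*

$$\kappa^\dagger=\sum_n\omega_n\kappa_n,\qquad \omega_n>0,\qquad\sum_n\omega_n=1,$$

*with the weights given in (15). In particular, $\eta_{\min}\le\eta^\dagger\le\eta_{\max}$.*

2. *Under Assumption 3, every limit point of the augmented rates maximizes $B/\sqrt k$, and so lies in $[\kappa_{\min},\kappa_{\max}]$.*

The weights depend on responsiveness and on $\kappa^\dagger$, so they are not population shares. In the setting of Theorem 3(1), the pooled limit is strictly below the augmented limit, even when individual learning rates differ.

When all learning rates coincide, part 1 gives consistency despite arbitrary heterogeneity in $\theta$ and $\rho$. This special case is in the spirit of the robustness of single-index regressions to a wrong link function (Brillinger, 1982; Ruud, 1983; Li and Duan, 1989). With unequal learning rates there is no single index, and the proof also needs a monotonicity property of exponential smoothing (Lemma 1).

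## 4. Numerical Illustrations

The values below come from the formulas above, not from simulation. Table 1 shows how quickly the worst-case bias grows with the advantage of the cheaper route.

| $z$ | 0.5 | 1.0 | 1.5 | 1.8 | $\ge z_c$ |
|---|---|---|---|---|---|
| $x(z)$ | 0.97 | 0.76 | 0.37 | 0.12 | 0 |

*Table 1: Sharp lower bound on $\kappa^*/\kappa_-$.*

Table 2 evaluates (4) for two routes and two equally large groups, both with learning rate $0.30$.

| $(\theta_1m,\theta_2m)$ | Probabilities of the cheaper route | $r$ | Pooled limit | Augmented limit |
|---|---|---|---|---|
| $(1,2)$ | 0.73, 0.88 | 0.91 | 0.28 | 0.30 |
| $(0.5,4)$ | 0.62, 0.98 | 0.42 | 0.10 | 0.30 |
| $(0.2,6)$ | 0.55, 0.998 | 0.15 | lower endpoint | 0.30 |

*Table 2: Limiting values of $\eta$ under weak, serially uncorrelated fluctuations.*

For one Ann Arbor OD pair, Wu et al. (2026) report mean costs of 11.90 and 11.02 minutes, with standard deviations 0.98 and 1.00. If these costs were Gaussian and independent across routes and days, we would have $m=0.88$ and $\sigma\approx1.40$. By Theorem 2, a pooled rate near 0.024 would then be compatible with any common learning rate from 0.024 to about 0.21.

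This calculation indicates the possible scale of the bias and does not show that their estimate is wrong. That estimate uses 66 days, three OD pairs and fitted initial values, and their hierarchical fit also gives low rates.

## 5. Conclusion

The pooled learning rate is in general not an average. With two routes and Gaussian or weakly fluctuating costs, differences in cost sensitivity appear as slow learning, and they can hide learning entirely. With three routes, the error can have either sign. Adding $M-1$ route constants restores an average under Assumption 2 or 3, without tracking individuals.

These results concern long observation periods and one OD pair. Finite-horizon bias remains open. So does the behavior of the correction when routes have different autocorrelations or fluctuations are large and non-Gaussian.

## Appendix A. Proof of Main Results

### Proof for Proposition 1

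Write $\beta=(\theta,\alpha)$, with $\alpha=0$ in the pooled model, and put $u=\alpha+\theta V(\kappa)$. Since $\eta c_t=V_{t+1}-(1-\eta)V_t$, the vector $V(\kappa)$ is not almost surely constant. Thus $u$ vanishes almost surely only if $\beta=0$, and $Q$ is strictly concave in $\beta$. Also,

$$Q=\mathbb E\sum_i\bar p(i)\log s_i(u)\le-\mathbb E\Big[\min_i\bar p(i)\,\big(\max_iu_i-\min_iu_i\big)\Big].$$

The last expectation is continuous in $(\kappa,\beta)$, homogeneous of degree one in $\beta$, and positive for $\beta\ne0$. Hence $Q\le-C|\beta|$ on $I$ for some $C>0$. The maxima therefore exist, and the maximizing $\beta$ for each $\kappa$ is unique and continuous in $\kappa$.

The likelihood depends only on daily counts, up to a parameter-free factor. It splits into a factor involving only $\rho$ and a route-choice factor. Let $\ell_T$ be the logarithm of the latter, divided by $T\sum_n(1-\rho_n)$.

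If the analyst starts from $V^0$, the fitted perceived cost differs from $V_t(\kappa)$ by $(1-\eta)^{t-1}(V^0-V_1(\kappa))$. Since $\log s_i$ is Lipschitz, this changes $\ell_T$ by $O(1/T)$, uniformly on compact parameter sets. The variable $\sup_{\kappa\in I}|V_t(\kappa)|$ is integrable. The ergodic theorem for random continuous functions therefore gives $\ell_T\to Q$ uniformly on compact sets, almost surely.

At $\beta=0$ we have $Q=-\log M$. Choose a radius at which $Q<-\log M-2$ for all $\kappa\in I$. By concavity along rays in $\beta$, eventually $\ell_T<-\log M-1$ everywhere beyond that radius.

Fix a neighborhood of the maximizing rates. There is then $\delta>0$ such that eventually $\ell_T\le\max Q-2\delta$ whenever $\kappa$ is outside it. Meanwhile, $\ell_T\ge\max Q-\delta$ on a fixed set of positive prior mass. The posterior mass outside the neighborhood thus decays exponentially. $\square$

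### Proof for Theorem 1

We use three lemmas. Define

$$D(a,b)=\partial_aK(a,b)-\frac{k'(a)}{2k(a)}K(a,b)=\sqrt{k(a)}\;\partial_a\frac{K(a,b)}{\sqrt{k(a)}}.$$

Part 2 of the first lemma is a form of the known absence of false local optima in first-order system identification (see Söderström, 1975). We give a direct proof.

**Lemma 1.** *Suppose $|\gamma(1)|<1$. For $a,b\in(0,1)$:*

1. *$K(a,b)>0$ and $k'(a)>0$.*
2. *$D(a,b)=(b-a)\Gamma(a,b)$ with $\Gamma(a,b)>0$.*
3. *$D(a,b)\ge C_a\,(K(a,b)-k(a))$ for some $C_a>0$ that does not depend on $b$.*

*Proof for Lemma 1.* Write $\gamma(l)=\int_{[0,\pi]}\cos(l\omega)\,\mu(d\omega)$. Put $C=\cos(\omega/2)$, $S=\sin(\omega/2)$ and $\Delta_a=a^2C^2+S^2$. The smoothing filter has transfer function

$$\frac{\eta}{e^{i\omega}-1+\eta}=e^{-i\omega/2}\frac{\kappa}{\kappa C+iS}.$$

Consequently,

$$K(a,b)=\int\frac{ab(abC^2+S^2)}{\Delta_a\Delta_b}\,d\mu>0,\qquad k(a)=\int\frac{a^2}{\Delta_a}\,d\mu.$$

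Fix $a$ and write $k=k(a)$. Let $y_b$ be the mean of $b^2C^2/\Delta_b$ under the probability measure $a^2\,d\mu/(k\Delta_a)$. Then $y_b$ is nondecreasing in $b$. It lies in $(0,1)$ because $\mu$ is concentrated neither at $0$ nor at $\pi$.

Direct computation, using $(a+b)(abC^2+S^2)=a\Delta_b+b\Delta_a$ for the last identity, gives

$$\frac Kk=\frac{b+(a-b)y_b}{a},\qquad\frac{k'}{2k}=\frac{1-y_a}{a},$$

$$\frac{\partial_aK}{k}=\frac{K}{ak}+\frac{y_b}{a}-\frac{2b}{a+b}\Big(\frac{y_a}{a}+\frac{y_b}{b}\Big).$$

Thus $k'>0$, and

$$D(a,b)=\frac{k\,(b-a)}{a^2(a+b)}\big[b\,y_a(1-y_b)+a\,y_b(1-y_a)\big].$$

This proves part 2. Finally, $K-k=k(b-a)(1-y_b)/a$, so

$$D(a,b)-\frac{y_a}{a}(K-k)=\frac{k\,(b-a)(y_b-y_a)}{a(a+b)}\ge0.\qquad\blacksquare$$

For fitted parameters $(\kappa,\theta,\alpha)$, write $V=V(\kappa)$ and define

$$R=\bar p-s(\alpha+\theta V),\qquad w=\theta\,\mathbb E\iota(\alpha+\theta V),\qquad w_n=\theta_n\mathbb E\iota(\theta_nV(\kappa_n))>0.$$

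By (1), $\partial_\theta Q=-\mathbb E[R\cdot V]$ and $\partial_{\alpha(i)}Q=-\mathbb ER(i)$.

**Lemma 2.** *Under Assumption 2,*

$$\mathbb E[R\cdot(V-m)]=wk(\kappa)-\sum_n\pi_nw_nK(\kappa,\kappa_n),\tag{5}$$

$$\partial_\kappa Q=\theta\Big[\sum_n\pi_nw_n\,\partial_\kappa K(\kappa,\kappa_n)-\tfrac12wk'(\kappa)\Big].\tag{6}$$

*At any point where $\partial_\theta Q=0$,*

$$\partial_\kappa Q=\theta\Big[\sum_n\pi_nw_nD(\kappa,\kappa_n)+\frac{k'(\kappa)}{2k(\kappa)}\,m\cdot\mathbb ER\Big].\tag{7}$$

*Proof for Lemma 2.* We have $\operatorname{Cov}(V(a),V(b))=K(a,b)\Sigma$ and $\nabla s=-J$. Gaussian integration by parts gives

$$\mathbb E[s(\theta_nV(\kappa_n))\cdot(V-m)]=-w_nK(\kappa,\kappa_n).$$

The same calculation for the fitted probabilities proves (5). With $Z\sim\mathcal N(0,\Sigma)$, equation (1) becomes

$$Q=-(\alpha+\theta m)\cdot\mathbb E\bar p+\theta\sum_n\pi_nw_nK(\kappa,\kappa_n)-\mathbb E\Psi\big(\alpha+\theta m+\theta\sqrt{k(\kappa)}\,Z\big).$$

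The derivative of the last expectation with respect to $k$ is $\theta w/2$, which proves (6). Substituting $\partial_\kappa K=D+k'K/(2k)$, and using (5) with $\mathbb E[R\cdot V]=0$, gives (7). $\blacksquare$

Now let $M=2$. By relabeling routes and rescaling costs, assume $m>0$ and $\sigma=1$. Let $v$ and $v_n$ be the second coordinates of $V(\kappa)$ and $V(\kappa_n)$, so that $v\sim\mathcal N(m,k)$ with $k=k(\kappa)$. Put

$$h(y)=\Lambda(y)-\tfrac12,\qquad A=\mathbb Eh(\theta v),\qquad g=\frac{A}{mw}.$$

Here $w=\theta\,\mathbb Eh'(\theta v)$. Define $A_n$ and $g_n$ in the same way for commuter $n$.

**Lemma 3.** *The function*

$$\tau(t)=\frac{\mathbb E[v\,h'(tv)]}{\mathbb E[v^2h'(tv)]},\qquad t>0,$$

*is positive and strictly increasing. As $\theta$ increases from $0$ to $\infty$, the ratio $g$ increases continuously and strictly from $1$ to $G(m/\sqrt k)$.*

*Proof for Lemma 3.* The function $h'$ is even, and $\mathbb E[v\mid |v|=y]=y\tanh(my/k)$. Let $\nu_t$ be the law of $|v|$ reweighted by $y^2h'(ty)$. Then $\tau(t)$ is the $\nu_t$-mean of the positive function $\tanh(my/k)/y$. Since $\partial_t\log h'(ty)=-y\tanh(ty/2)$,

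$$\tau'(t)=\operatorname{Cov}_{\nu_t}\Big(\frac{\tanh(my/k)}{y},\,-y\tanh(ty/2)\Big).$$

Both functions are strictly decreasing in $y$, so this covariance is positive.

Integration by parts gives $\mathbb E[vh(\theta v)]=mA+kw$. Hence

$$\frac{1}{m+k/(mg)}=\frac{\mathbb Eh(\theta v)}{\mathbb E[vh(\theta v)]}=\frac{\int_0^\theta\tau(t)\,\mathbb E[v^2h'(tv)]\,dt}{\int_0^\theta\mathbb E[v^2h'(tv)]\,dt}.$$

The right side increases strictly with $\theta$, and so does $g$.

As $\theta\to0$, we have $A=\theta m/4+O(\theta^3)$ and $w=\theta/4+O(\theta^3)$. Thus $g\to1$, uniformly for $k\le1$. As $\theta\to\infty$, $A\to\Phi(m/\sqrt k)-1/2$. Also $w$ tends to $\varphi(m/\sqrt k)/\sqrt k$, the density of $v$ at zero, because $\int h'=1$. This gives the upper limit. $\blacksquare$

For any $\kappa$, the derivative $\partial_\theta Q$ at $\theta=0$ equals $\sum_n\pi_n(mA_n+w_nK(\kappa,\kappa_n))>0$. The maximizing $\theta$ is therefore positive and satisfies $\mathbb E[R(1)v]=0$, where

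$$R(1)=\sum_n\pi_nh(\theta_nv_n)-h(\theta v).$$

The envelope theorem and (7) give

$$\frac{q'(\kappa)}{\theta}=\sum_n\pi_nw_nD(\kappa,\kappa_n)-\frac{k'}{2k}\,m\,\mathbb ER(1).\tag{8}$$

Fix $\kappa\ge\kappa_{\max}$. The sum is nonpositive by Lemma 1, so it remains to prove $\mathbb ER(1)>0$.

Set $u=1/\tau(\theta)>0$. For a given commuter $n$, define

$$\lambda=\sqrt{k(\kappa_n)/k}\le1,\qquad\tilde v=m+\lambda(v-m),\qquad\tilde\theta=\theta_n\big(\lambda+(1-\lambda)m/u\big).$$

We claim that

$$\begin{aligned}\mathbb E[h(\theta_nv_n)(v-u)]&\le\mathbb E[h(\theta_n\tilde v)(v-u)]\\&\le\mathbb E[h(\tilde\theta v)(v-u)]\\&\le\mathbb E[h(\theta v)(v-u)].\end{aligned}\tag{9}$$

For the first inequality, $\tilde v$ has the same law as $v_n$. The two sides therefore equal $(m-u)A_n+w_nK(\kappa,\kappa_n)$ and $(m-u)A_n+w_n\sqrt{k\,k(\kappa_n)}$. The Cauchy–Schwarz inequality applies.

For the second,

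$$\tilde\theta v-\theta_n\tilde v=\theta_n(1-\lambda)\frac mu\,(v-u).$$

Since $h$ is strictly increasing, the inequality holds pointwise, and it is strict in expectation if $\lambda<1$.

For the third,

$$\frac{d}{dt}\mathbb E[h(tv)(v-u)]=\mathbb E[v^2h'(tv)]\Big(1-\frac{\tau(t)}{\tau(\theta)}\Big).$$

By Lemma 3, the unique maximum over $t>0$ is at $t=\theta$. This proves (9).

Equality throughout (9) requires $\lambda=1$ and $\tilde\theta=\theta$, that is, $(\kappa_n,\theta_n)=(\kappa,\theta)$. This fails for at least one commuter. Averaging with weights $\pi_n$ gives $\mathbb E[R(1)(v-u)]<0$. Since $\mathbb E[R(1)v]=0$ and $u>0$, we obtain $\mathbb ER(1)>0$. By (8), $q'(\kappa)<0$. As $\kappa_{\max}$ is interior to $I$, every maximizer lies below it. $\square$

### Proof for Theorem 2

Keep the preceding notation, with $m>0$ and $\sigma=1$. Put $x_n=\kappa/\kappa_n$ and $z_n=m/\sqrt{\kappa_n}$. By (3) and (6),

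$$q'(\kappa)=\frac\theta2\Big[\sum_n\frac{4\pi_nw_n}{(1+x_n)^2}-w\Big].$$

The condition $\mathbb E[R(1)v]=0$ reads

$$w(m^2g+\kappa)=\sum_n\pi_nw_n\Big(m^2g_n+\frac{2\kappa}{1+x_n}\Big).\tag{10}$$

Eliminating $w$ and using $\kappa=m^2x_n/z_n^2$ gives

$$q'(\kappa)=\frac{\theta m^2}{2(m^2g+\kappa)}\sum_n\frac{\pi_nw_n}{(1+x_n)^2}\Big[4(g-1)+P(x_n;z_n,g_n)\Big],\tag{11}$$

where

$$P(x;z,g_0)=4+\frac{2x(1-x)}{z^2}-g_0(1+x)^2.$$

For $1<g_0<4$, this concave quadratic is positive at $0$ and negative at $1$. It has exactly one positive root, where it changes sign. In particular, $x(z)$ is well defined. We also note that $z_c>1/2$, since $G(1/2)\le e^{1/8}<4$.

*Part 1.* For heterogeneous pairs $(\kappa_n,\theta_n)$, the upper bound is Theorem 1. For identical pairs the model is correct, and the information inequality forces $\theta v=\theta_1v_1$ almost surely at any maximizer. Comparing means and variances gives $\kappa^*=\kappa_1$.

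The lower bound is trivial if $z\ge z_c$. Otherwise, let $\kappa\le x(z)\kappa_-$. Then $x_n\le x(z)<1$ and $z_n\le z$. By Lemma 3, $g>1$ and $g_n<G(z_n)\le G(z)$. Every bracket in (11) thus exceeds $P(x_n;z,G(z))\ge0$. Hence $q'(\kappa)>0$, and $\kappa$ is not a maximizer.

*A family of populations.* Fix $g_0\in(1,G(z))$. Take $N$ commuters with rate $\kappa_-$ and equal $\rho_n$, facing exogenous costs. By Lemma 3, we can choose $\theta_1$ so that $g_1=g_0$. Give all the others sensitivity $N^{-2}$.

Let $\bar A=\sum_n\pi_nA_n$ and $\bar w=\sum_n\pi_nw_n$. As $N\to\infty$, we have $N\bar A\to A_1$ and $N\bar w\to w_1$. Thus $\bar g:=\bar A/(m\bar w)\to g_0$.

For every $\kappa\in(0,1)$, the fitted $\theta$ satisfies

$$\tfrac12m\,h(\theta m)\le\mathbb E[vh(\theta v)]=m\bar A+\bar wK(\kappa,\kappa_-)\le m\bar A+\bar w.$$

The first inequality holds because $vh(\theta v)\ge0$ and $v\ge m$ with probability $1/2$. Hence $\theta\to0$ and $g\to1$, uniformly in $\kappa$. By (11), $q'(\kappa)$ has the sign of

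$$4(g-1)+P(\kappa/\kappa_-;z,\bar g)=P(\kappa/\kappa_-;z,g_0)+o(1),\tag{12}$$

where the error is uniform on $(0,1)$.

*Part 2.* Homogeneous populations attain every point of $[\kappa_-,\kappa_+]$. Now let $x_0\in(x(z),1)$ with $x_0\kappa_-\in I$, and define $g_0$ by $P(x_0;z,g_0)=0$. Then $g_0>1$.

If $z<z_c$, the inequality $P(x_0;z,G(z))<0$ gives $g_0<G(z)<4$. If $z\ge z_c$, then $2x_0(1-x_0)/z^2<8x_0$, which gives $g_0<4\le G(z)$. In either case the construction applies, and $P(\cdot\,;z,g_0)$ is positive on $[0,x_0)$ and negative beyond $x_0$. By (12), all pooled rates converge to $x_0\kappa_-$. This proves density.

*Part 3.* Choose $g_0\in(4,G(z))$. For all $x\ge0$,

$$P(x;z,g_0)\le4+8x-g_0(1+x)^2\le4-g_0<0.$$

By (12), $q'<0$ on $(0,1)$ for all sufficiently large $N$. $\square$

### Proof for Theorem 3

We allow route constants in the following expansion, for later use. Put $\zeta=\alpha+\theta m_j$, and let $\xi(\kappa)$ be the smoothed version of $\xi^j$. By Minkowski's inequality, its third moments are bounded uniformly in $j$ and $\kappa$. By dominated convergence, $\operatorname{Cov}(\xi(a),\xi(b))\to K(a,b)\Sigma$ uniformly on $I^2$.

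In (1), expand $\Psi(\zeta+\theta\varepsilon_j\xi(\kappa))$ to second order. In the term $\theta\varepsilon_j\mathbb E[\bar p\cdot\xi(\kappa)]$, expand $\bar p$ to first order. The third derivatives of $\Psi$ are bounded, so both remainders contribute $O(\varepsilon_j^3)$. Uniformly on compact sets of $(\kappa,\theta,\zeta)$,

$$Q_j=Q_j^0(\zeta)+\varepsilon_j^2\Big[\theta\bar\theta\,\iota(\bar\theta m)B(\kappa)-\tfrac12\theta^2\iota(\zeta)k(\kappa)+o(1)\Big],\tag{13}$$

where $Q_j^0(\zeta)=-\zeta\cdot\mathbb E\bar p-\Psi(\zeta)$. Moreover, $\mathbb E\bar p\to p^\infty:=\sum_n\pi_ns(\theta_nm)$.

In the pooled model, $\zeta=\theta m_j$. Thus $Q_j$ converges locally uniformly to $-\theta m\cdot p^\infty-\Psi(\theta m)$, whose unique maximizer is $\bar\theta$. By concavity in $\theta$, the maximizing sensitivities converge to $\bar\theta$. The first term of (13) does not depend on $\kappa$. Along these sensitivities, the bracket converges uniformly to a positive multiple of $2B-k$. Every limit point of the pooled rates therefore maximizes $H:=2B-k$.

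Next,

$$\big(B/\sqrt k\big)'=k^{-1/2}\sum_nr_nD(\kappa,\kappa_n).$$

By Lemma 1, this is positive below $\kappa_{\min}$ and negative above $\kappa_{\max}$. Every maximizer $\hat\kappa$ of $B/\sqrt k$ thus lies in $[\kappa_{\min},\kappa_{\max}]$ and satisfies $\sum_nr_nD(\hat\kappa,\kappa_n)=0$.

*Part 1.* Assume $m>0$, and let $\chi(p)=p(1-p)\operatorname{logit}p$. For $p\in(1/2,1)$,

$$\chi''(p)=-2\operatorname{logit}p+\frac{1-2p}{p(1-p)}<0.$$

Put $p_n=\Lambda(\theta_nm)$. Then $\Lambda(\bar\theta m)=\sum_n\pi_np_n$, and $y\Lambda'(y)=\chi(\Lambda(y))$. Jensen's inequality gives

$$r=\frac{\sum_n\pi_n\chi(p_n)}{\chi\big(\sum_n\pi_np_n\big)}<1.\tag{14}$$

Summing Lemma 1(3) with weights $r_n$ at $a=\hat\kappa$ yields $B(\hat\kappa)\le rk(\hat\kappa)<k(\hat\kappa)$. Hence $\varrho:=B(\hat\kappa)/\sqrt{k(\hat\kappa)}$ is smaller than $\sqrt{k(\hat\kappa)}$. The function $2\varrho y-y^2$ decreases for $y>\varrho$, and $k$ is strictly increasing. So for $\kappa>\hat\kappa$,

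$$H(\kappa)\le2\varrho\sqrt{k(\kappa)}-k(\kappa)<H(\hat\kappa).$$

At $\hat\kappa$ we have $B'=k'B/(2k)$, so $H'=(k'/k)(B-k)<0$ there. Every maximizer of $H$ is therefore strictly below $\hat\kappa$.

*Part 2.* By (3), $H'(\kappa)=4r\kappa_0^2/(\kappa+\kappa_0)^2-1$. This has the sign of $(2\sqrt r-1)\kappa_0-\kappa$. $\square$

### Proof for Proposition 2

Let $e_t=d_t-F(v_{1,t},\dots,v_{N,t})$. Given the past, $e_t$ is a centered average of $jN$ independent variables with values in $\{0,-b_1,b_2\}$. A variable of type $n$ equals zero with probability $\rho_n$, so its variance is at least $\rho_n(1-\rho_n)\min(b_1,b_2)^2$. Together with the usual fourth-moment bound for bounded summands, this gives constants $C_1,C_2>0$ with

$$C_1j^{-1/2}\le\|e_t\|_2\le\|e_t\|_3\le C_2j^{-1/2}.$$

By stationarity and Minkowski's inequality, $\|v_{n,t}-m\|_3\le\|d_t-m\|_3$. Since $\Lambda'\le1/4$,

$$\|d_t-m\|_3\le\bar b\,\|d_t-m\|_3+\|e_t\|_3.$$

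Thus $\|d_t-m\|_3=O(j^{-1/2})$.

Let $m_j$ and $\varepsilon_j$ be the mean and standard deviation of $d_t$. Then $m_j\to m$. Since $\varepsilon_j\ge\|e_t\|_2$, the standard deviation is of exact order $j^{-1/2}$, and the standardized third moments are bounded. The autocorrelations $\gamma_j$ satisfy

$$2\varepsilon_j^2(1\pm\gamma_j(1))=\operatorname{Var}(d_t\pm d_{t-1})\ge\mathbb Ee_t^2,$$

so $|\gamma_j(1)|$ is bounded away from one.

Every subsequence has a further subsequence along which all autocorrelations converge. Assumption 3 holds along it. By Theorem 3(1), every limit point of $\kappa_j^*$, including its upper limit, is below $\kappa_{\max}$. $\square$

### Proof for Proposition 3

*Part 1.* Take $\pi_1=\pi_2=1/2$, $\Sigma=\operatorname{diag}(0,1,1)$ and $m=(0,y,1)$. The ratio $r$ is continuous in $(y,\theta_1,\theta_2)\in[0,1]\times(0,\infty)^2$. Let $\theta_1\to0$ and $\theta_2\to\infty$.

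- If $y=1$, then $\bar\theta\to\log4$ and both terms $\theta_n\iota(\theta_nm)$ tend to zero. Hence $r\to0$.
- If $y=0$, then $\bar\theta\to\log(5/2)$ and $\iota(\theta_2m)\to1/4$. Hence $r\to\infty$.

By connectedness, some parameters give $r=(1+\kappa^\circ/\kappa_0)^2/4$. Apply Theorem 3(2) to i.i.d. costs $\mathcal N(m,\varepsilon^2\Sigma)$ with $\varepsilon$ small.

*Part 2.* Define $L(v)=\operatorname{logit}\sum_n\pi_n\Lambda(\theta_nv)$, which is odd and strictly increasing. For $v>0$, the quantity $vL'(v)/L(v)$ is the ratio in (14) with $m$ replaced by $v$. It is less than one, so $L(v)/v$ is strictly decreasing.

The perceived cost difference takes the two values $m\pm\kappa\sigma$. Put $v_\pm=\kappa_0\sigma\pm m>0$. As a function of $(\theta,\theta\kappa)\in\mathbb R^2$, $Q$ is strictly concave. Its maximum is at the exact fit $\theta(\kappa\sigma\pm m)=L(v_\pm)$. There $\theta>0$, and

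$$\kappa=\frac m\sigma\cdot\frac{L(v_+)+L(v_-)}{L(v_+)-L(v_-)}>\frac m\sigma\cdot\frac{v_++v_-}{v_+-v_-}=\kappa_0,$$

because $1<L(v_+)/L(v_-)<v_+/v_-$.

Start from any point with $\theta>0$ and $\kappa\le\kappa_0$. Moving along the segment toward the exact fit increases $Q$ strictly, and it reaches a rate in $I$ above $\kappa_0$. Points with $\theta=0$ are not optimal either, since $\partial_\theta Q(\kappa_0,0,0)>0$. Every pooled rate therefore exceeds $\kappa_0$. $\square$

### Proof for Theorem 4

*Part 1.* Fix $\kappa$ and maximize over $(\theta,\alpha)$. The conditions for $\alpha$ give $\mathbb ER(i)=0$ for $i\ge2$. The coordinates of $R$ sum to zero, so $\mathbb ER=0$.

If $\theta=0$, then $w=0$, and (5) gives $\partial_\theta Q=\sum_n\pi_nw_nK(\kappa,\kappa_n)>0$. This contradicts optimality. Hence $\theta>0$ and $\partial_\theta Q=0$. The envelope theorem, (7) and Lemma 1 yield

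$$(q^\dagger)'(\kappa)=\theta\sum_n\pi_nw_n\Gamma(\kappa,\kappa_n)(\kappa_n-\kappa).$$

This derivative is positive below $\kappa_{\min}$ and negative above $\kappa_{\max}$. Every maximizer is therefore interior to $I$ and is a zero of the derivative. It follows that $\kappa^\dagger=\sum_n\omega_n\kappa_n$, with

$$\omega_n=\frac{\pi_nw_n\Gamma(\kappa^\dagger,\kappa_n)}{\sum_{n'}\pi_{n'}w_{n'}\Gamma(\kappa^\dagger,\kappa_{n'})}>0.\tag{15}$$

*Part 2.* In (13), $\zeta$ is now free, subject to $\zeta(1)=0$. Let $\bar\zeta$ be the unique such vector with $s(\bar\zeta)=p^\infty$. By concavity, the maximizers in $\zeta$ of both $Q_j^0$ and $Q_j$ converge to $\bar\zeta$, uniformly for $\kappa\in I$ and bounded $\theta$. Evaluating (13) at these two maximizers gives matching lower and upper bounds, so

$$\frac{\max_\zeta Q_j-\max_\zeta Q_j^0}{\varepsilon_j^2}\longrightarrow\theta\bar\theta\,\iota(\bar\theta m)B(\kappa)-\tfrac12\theta^2\iota(\bar\zeta)k(\kappa)$$

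uniformly on compact sets.

The left side is concave in $\theta$. The limit vanishes at $\theta=0$ and is uniformly negative on $I$ for large $\theta$. The maximizing sensitivities therefore stay bounded. The maximum of the limit over $\theta$ is a positive multiple of $B^2/k$. Since $B>0$, every limit point of the augmented rates maximizes $B/\sqrt k$, and it lies in $[\kappa_{\min},\kappa_{\max}]$ by Theorem 3. $\square$
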